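# A BUNDLE METHOD FOR VARIATIONAL INEQUALITIES THAT ADAPTS TO HIDDEN SMOOTHNESS AND HIDDEN DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the generalized variational inequality given by a monotone multivalued operator $F$ and a convex function $\varphi$ on a convex set of radius $R$ in a Hilbert space. An oracle returns only the sum of an element of $F(x)$ and an $\varepsilon$-subgradient of $\varphi$, of norm at most $M$. We give a bundle method that needs no problem constant except $R$. Suppose the oracle is $L$-Lipschitz apart from an arbitrary component in an unknown subspace of dimension $d\ge1$. Then the gap falls below $\delta+\varepsilon$ within $O(LR^2/\delta+d\ln(2+MR/\delta))$ calls. This is optimal for deterministic methods in infinite dimension when $M\ge2LR$ and $\delta$ is small. If the oracle consists of $p$ unknown $L$-Lipschitz pieces, $O(\sqrt p\,LR^2/\delta+p\ln(2+MR/\delta))$ calls suffice, whereas the known dimension-free bounds for discontinuous operators have order $\delta^{-2}$. For $F=0$ and exact subgradients, a variant needs $d+\sqrt{LR^2/\delta}$ calls, up to logarithmic factors, when $\varphi$ is $L$-smooth along an unknown subspace of codimension $d$. Hölder versions are included. The bounds count oracle calls only, and the convex subproblems are assumed to be solved exactly.

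**Keywords:** generalized variational inequality; bundle method; approximate subgradient; inscribed ellipsoid; oracle complexity.

**AMS Subject Classification:** 49J40; 90C25; 90C60

## 1. Introduction

Let $H$ be a real Hilbert space, $C\subset H$ a bounded closed convex set, $F$ a monotone multivalued operator and $\varphi$ a proper l.s.c. convex function. We study the problem

$$
\text{(P)}\qquad\begin{cases}\text{find } x^*\in C \text{ and } r^*\in F(x^*) \text{ such that}\\ \langle r^*,x-x^*\rangle+\varphi(x)-\varphi(x^*)\ge0,\quad\forall x\in C.\end{cases}
$$

The quality of $x\in C$ is measured by the usual gap function

$$
\operatorname{Gap}(x)=\sup\{\langle r,x-y\rangle+\varphi(x)-\varphi(y):\ y\in C,\ r\in F(y)\}.
$$

It is nonnegative and vanishes at solutions. For $F=0$ it equals $\varphi(x)-\min_C\varphi$.

Salmon, Strodiot and Nguyen [3] solve (P) by Cohen's auxiliary problem principle [2], with a cutting-plane model in place of $\varphi$. Shen and Pang [1] build that model from approximate values and subgradients, and study convergence for paramonotone $F$. They distinguish their approach from that of Burachik, Sagastizábal and Svaiter [4], who keep a bundle for the whole operator and so make no use of its splitting into $F$ and $\partial\varphi$.

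This raises a question. Must a method be told the structure of the operator in order to profit from it?

The known complexity bounds suggest that it must. For a bounded multivalued operator, level bundle methods reach accuracy $\delta$ in $O(\delta^{-2})$ calls [5]. Cutting-plane methods need $O(\dim H\cdot\ln(1/\delta))$ calls [6]. Extragradient methods need $O(\delta^{-1})$ calls for Lipschitz operators [7], and their universal versions adapt to a Hölder exponent [8, 9], but one jump in the operator returns the guarantee to $\delta^{-2}$. Better bounds use separate oracles for the terms of a sum [10, 11, 12] or a known small block of variables [13, 14]. Unknown smooth pieces have been treated in convex minimization, where function values are available [15].

We show that the structure can remain hidden. Our method sees only

$$
g=r+\xi,\qquad r\in F(x),\quad \xi\in\partial_\varepsilon\varphi(x),\quad\|g\|\le M. \tag{1.1}
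$$

It uses no function values and takes no extragradient step. Its inputs are the radius $R$ of $C$ and a budget $n$, and it makes at most $15n+1$ calls. The same output satisfies each of the following bounds whose hypothesis holds. Constants are omitted.

| Hidden property of the answers (1.1) | Bound on $\operatorname{Gap}-\varepsilon$ |
|---|---|
| none | $MR/\sqrt n$ |
| $\nu$-Hölder with constant $L$ modulo a subspace of dimension $d$ | $LR^{1+\nu}n^{-(1+\nu)/2}+MRe^{-n/(4(d+1))}$ |
| $p$ pieces, each $L$-Lipschitz | $\sqrt p\,LR^2/n+MRe^{-n/(4p)}$ |
| for every $m$, $L(m+1)^{-s}$-Lipschitz modulo a subspace of dimension $m$ | $LR^2n^{-1-s}+MRe^{-n/8}$ |

These follow from Theorems 3.1 and 3.2. For example, if $F$ is Lipschitz and $\varphi$ depends on $d$ unknown linear forms, the costs of the two terms add, although the terms are never seen separately. For $F=0$, Theorem 4.1 gives the accelerated analogue, with logarithmic overhead and an error term of order $n\varepsilon$. We know of no earlier method for (1.1) with the second bound for $0<d<\dim H$, or with the third for $p>1$ or the fourth for nonlinear operators.

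The proof has two parts. Our cutting-plane method pays only for the directions in which the answers it has seen are large. Its iterates also have bounded quadratic variation, so the values of a smooth operator along them lie near a subspace of small dimension. In this way smoothness is converted into low dimension.

Several ideas come from elsewhere. Inscribed ellipsoids, and the midpoint argument adapted in Lemma 2.1, are due to Tarasov, Khachiyan and Erlikh [16]. A Gaussian weight was used to limit the movement of a centre in [17], and slowly moving centres drive the recent level methods [18, 19]. A method that is optimal for Lipschitz convex minimization in all dimension regimes appears in [20]. The certificates are those of [6]. The dyadic splitting in Lemma 3.1 follows the proof of Carl's inequality [21]. Cutting-plane centres were combined with a line search in [22].

Section 2 states the algorithm and bounds its error in terms of the observed answers. Section 3 derives the rates and discusses their optimality. Section 4 treats the case $F=0$.

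## 2. A bundle algorithm on the whole operator

**Assumption A:**

- $C$ is closed and convex, $x^0\in C$, and $\|x-x^0\|\le R$ on $C$, where $R>0$ is known;
- $F$ is monotone with nonempty values on $C$, and $\varphi$ is proper, l.s.c., convex and finite on $C$;
- at any $x\in C$ the oracle returns a vector (1.1), where $\varepsilon\ge0$ and $M>0$ are unknown.

Here $\xi\in\partial_\varepsilon\varphi(x)$ means that $\varphi(z)\ge\varphi(x)+\langle\xi,z-x\rangle-\varepsilon$ for all $z\in H$. The oracle of [1] supplies such vectors.

Let $\mathcal S$ be the set of self-adjoint positive definite operators $S$ on $H$ such that $S-I$ has finite rank. For $S\in\mathcal S$ put

$$
\|g\|_S=\langle g,Sg\rangle^{1/2},\qquad J(S)=\tfrac12\big(\operatorname{tr}(S-I)-\ln\det S\big)\ge0.
$$

Trace and determinant are computed on any finite-dimensional subspace containing the range of $S-I$. Given an integer $n\ge1$, set

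$$
\rho=\frac R{\sqrt n},\qquad \Psi(x,S)=\frac{\|x-x^0\|^2}{2\rho^2}+J(S).
$$

**Bundle Algorithm for Problem (P):**

Set $k=0$ and $S_0=I$.

**Step 1:** Call the oracle at $x^k$ and let $g^k$ be the answer. If $g^k=0$, go to Step 3.

**Step 2:** Consider the subproblem

$$
(AP^k)\qquad\min_{x\in C,\ S\in\mathcal S}\Psi(x,S)\quad\text{s.t.}\quad\langle g^i,x-x^i\rangle+\rho\|g^i\|_S\le0,\quad i=0,\dots,k.
$$

If it is infeasible or its value exceeds $n$, go to Step 3. Otherwise let $(x^{k+1},S_{k+1})$ be a solution, increase $k$ by one and go to Step 1.

**Step 3:** Put $K=k$. Find weights $\lambda$ in the unit simplex that attain

$$
\operatorname{res}=\min_\lambda\max_{y\in C}\sum_{i=0}^K\lambda_i\langle g^i,x^i-y\rangle,
$$

and return $\bar x=\sum_i\lambda_ix^i$.

The constraints of $(AP^k)$ say that the ellipsoid with centre $x$ and shape $\rho S^{1/2}$ satisfies all the cuts. Only its centre has to lie in $C$.

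A feasible subproblem has a solution. Indeed, let $G$ be the span of $g^0,\dots,g^k$, and replace $S$ by its compression to $G$, extended by the identity on $G^\perp$. This leaves the constraints unchanged. By Fischer's determinant inequality it does not increase $J$. The sublevel sets of $J$ on $G$ are compact and $C$ is weakly compact, so the minimum is attained. In the variables $(x,S^{1/2})$ the subproblem is a convex program.

Monotonicity and (1.1) give $\langle r,x^i-y\rangle+\varphi(x^i)-\varphi(y)\le\langle g^i,x^i-y\rangle+\varepsilon$ for $y\in C$ and $r\in F(y)$. Averaging with the weights $\lambda_i$, we get

$$
\operatorname{Gap}(\bar x)\le\operatorname{res}+\varepsilon. \tag{2.1}
$$

It remains to bound $\operatorname{res}$. The rest of this section and Lemma 3.1 hold for arbitrary vectors $g^k$ of norm at most $M$. Write $\Psi_k=\Psi(x^k,S_k)$.

**Lemma 2.1.** *For any two iterates with indices $i<j$,*

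$$
\Psi_j-\Psi_i\ \ge\ \frac1{15}+\frac{\|x^j-x^i\|^2}{6\rho^2}.
$$

*Proof.* Write $(x,S)=(x^i,S_i)$, $(x',S')=(x^j,S_j)$ and $e=(x-x')/\rho$. The pair $(x,S)$ minimizes $\Psi$ subject to the cuts of index less than $i$. The pair $(x',S')$ satisfies those cuts and also cut $i$, so

$$
\langle g^i,e\rangle\ge\|g^i\|_{S'}>0. \tag{2.2}
$$

Put

$$
B=S'^{1/2},\qquad D=(B^{-1}SB^{-1})^{1/2},\qquad \Lambda=D+\tfrac18(D-I)^2=\tfrac18(I+D^2)+\tfrac34D.
$$

Then $S'=B^2$ and $S=BD^2B$. Define

$$
x''=\tfrac12(x+x'),\qquad S''=B\Lambda B+\tfrac1{12}\,e\otimes e.
$$

Let $E$ be a finite-dimensional subspace containing $e$ and the ranges of $S-I$ and $S'-I$. The operators $B,D,\Lambda,S''$ preserve $E$ and are the identity on $E^\perp$. We proceed in three steps.

1\. *The pair $(x'',S'')$ satisfies the cuts of index less than $i$.* For $g\in H$ put $a=\|g\|_S=\|DBg\|$, $a'=\|g\|_{S'}=\|Bg\|$ and $t=\langle g,e\rangle$. Since $\langle Bg,DBg\rangle\le aa'$,

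$$
\|g\|_{S''}^2\le\frac{(a+a')^2}4-\frac{(a-a')^2}8+\frac{t^2}{12}\le\frac{(a+a')^2}4+\frac{(a-a'+t)^2}4 .
$$

The difference between the last two expressions is $(3(a-a')+2t)^2/24$, which justifies the second inequality. Hence

$$
\|g\|_{S''}\le\frac{a+a'}2+\frac{|a-a'+t|}2=\max\{a+t/2,\ a'-t/2\}.
$$

This means that

$$
\langle g,x''\rangle+\rho\|g\|_{S''}\le\max\{\langle g,x\rangle+\rho\|g\|_S,\ \langle g,x'\rangle+\rho\|g\|_{S'}\}.
$$

So every cut satisfied by both pairs is satisfied by $(x'',S'')$. As $x''\in C$, we obtain $\Psi(x'',S'')\ge\Psi_i$.

2\. *The determinant gains a fixed factor.* Put $f=B^{-1}e$. By (2.2), $\langle Bg^i,f\rangle\ge\|Bg^i\|>0$, so $\|f\|\ge1$. Let $\sigma_m$ be the eigenvalues of $D$ on $E$. Those of $\Lambda$ are $\ell_m=\sigma_m+(\sigma_m-1)^2/8\ge\sigma_m$. Choose $m$ with $\ell_m$ largest. Then

$$
\frac{\det S''}{\sqrt{\det S\det S'}}=\frac{\det\Lambda}{\det D}\Big(1+\frac{\langle f,\Lambda^{-1}f\rangle}{12}\Big)\ge\frac{\ell_m+1/12}{\sigma_m}=\frac34+\frac{\sigma_m}8+\frac5{24\sigma_m}.
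$$

The right side is at least $\frac34+2\sqrt{5/192}>1.07>\exp(1/15)$.

3\. *Comparison of values.* From $\Lambda\preceq(I+D^2)/2$ we get $S''\preceq\frac12(S+S')+\frac1{12}e\otimes e$. Together with step 2 this yields

$$
J(S'')\le\tfrac12\big(J(S)+J(S')\big)+\tfrac1{24}\|e\|^2-\tfrac1{30}.
$$

The quadratic part of $\Psi$ at $x''$ is the mean of its values at $x$ and $x'$, minus $\|e\|^2/8$. Therefore

$$
\Psi_i\le\Psi(x'',S'')\le\tfrac12(\Psi_i+\Psi_j)-\tfrac1{12}\|e\|^2-\tfrac1{30},
$$

which is the claim. ∎

**Theorem 2.1.** *The algorithm stops with $K\le15n$, and it has the following properties.*

(a) *For all indices $i_0<i_1<\dots<i_m\le K$,*

$$
\sum_{l=1}^m\|x^{i_l}-x^{i_{l-1}}\|^2\le6R^2. \tag{2.3}
$$

(b) *For every $S\in\mathcal S$ with $S\preceq I$ and $\det S\ge e^{-n}$,*

$$
\operatorname{res}\le\frac R{\sqrt n}\max_{0\le i\le K}\|g^i\|_S. \tag{2.4}
$$

*Proof.* Every iterate satisfies $0\le\Psi_k\le n$. Summing the inequality of Lemma 2.1 gives $K\le15n$ and, since $\rho^2n=R^2$, also (2.3).

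By the minimax theorem there is $y\in C$ with $\min_i\langle g^i,x^i-y\rangle=\operatorname{res}$. If $g^K=0$, then $\operatorname{res}\le0$ and (2.4) holds. Suppose that $g^K\ne0$ and (2.4) fails. Then $(y,S)$ is feasible for $(AP^K)$, and

$$
\Psi(y,S)\le\frac{R^2}{2\rho^2}-\frac12\ln\det S\le n.
$$

The algorithm would not have stopped, a contradiction. ∎

With $S=I$, (2.4) is the classical bound $MR/\sqrt n$. The gain comes from choosing $S$ after the run, using structure that the algorithm never knew.

## 3. Convergence analysis

We first construct $S$ from subspaces that approximate the answers.

**Lemma 3.1.** *Let $V$ be a subspace of dimension at most $d$, let $p\ge1$ be an integer and let $\alpha>0$. Suppose that for each $j\ge0$ there are a subspace $U_j$ of dimension at most $p2^j$ and a number $w_j\ge0$ such that*

$$
\max_i\operatorname{dist}(g^i,V+U_j)\le w_j,\qquad w_j\le2^\alpha w_{j+1}.
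$$

*Then there is an integer $q\ge0$ with $2^q>n/(12(2\alpha+1)p)$ and*

$$
\operatorname{res}\le\frac R{\sqrt n}\Big(\sqrt2\,w_q+Me^{-n/(4(d+p))}\Big).
$$

*Proof.* Let $q$ be the largest nonnegative integer with $6(2\alpha+1)p2^q\le n$, and let $q=0$ if there is none. The stated lower bound on $2^q$ holds in both cases.

Put $X_j=V+U_0+\dots+U_j$. Let $E_0=X_0$, and let $E_j$ be the orthogonal complement of $X_{j-1}$ in $X_j$. Let $S$ act as $e^{-\tau_j}I$ on $E_j$ for $0\le j\le q$ and as $I$ on $X_q^\perp$, where

$$
\tau_0=\frac n{2(d+p)},\qquad\tau_j=(2\alpha+1)(q-j+1)\ln2\quad(1\le j\le q).
$$

If $q\ge1$, then $\sum_{l\ge1}l2^{-l}=2$ gives

$$
\sum_{j=1}^qp2^j\tau_j\le4\ln2\,(2\alpha+1)p2^q\le n/2.
$$

Since $\dim E_0\le d+p$ and $\dim E_j\le p2^j$, we have $\det S\ge e^{-n}$, also when $q=0$.

For $1\le j\le q$, the component of $g^i$ in $E_j$ has norm at most $w_{j-1}\le2^{\alpha(q-j+1)}w_q$. Its component in $X_q^\perp$ has norm at most $w_q$. Thus

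$$
\|g^i\|_S^2\le M^2e^{-\tau_0}+w_q^2\sum_{j=1}^q2^{-(q-j+1)}+w_q^2\le M^2e^{-\tau_0}+2w_q^2.
$$

Apply (2.4). ∎

**Lemma 3.2.** *Let $t_j=\sqrt6\,R\,2^{-j/2}$. For every $j\ge0$, the iterates are covered by at most $2^j$ closed balls of radius $t_j$ centred at iterates.*

*Proof.* Mark $x^0$. Run through the iterates in order, and mark each one whose distance from the last marked point exceeds $t_j$. The balls around the marked points cover all iterates. If $m\ge2$ points are marked, (2.3) gives $(m-1)t_j^2<6R^2$, so $m\le2^j$. ∎

The next condition describes the hidden structure. It is used only in the analysis.

**Assumption B:**

- $d\ge0$ and $p\ge1$ are integers, and $V$ is a subspace of dimension at most $d$;
- $\omega:(0,\infty)\to[0,\infty)$ is nondecreasing, and $\omega(t)/t$ is nonincreasing;
- for every $x\in C$ and $t>0$ there is a subspace $W$ of dimension at most $p$ such that $\operatorname{dist}(g,V+W)\le\omega(t)$ for every possible answer $g$ at a point of $C$ within distance $t$ of $x$.

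**Proposition 3.1.** *Let $\nu\in[0,1]$. Assumption B holds in each of the following cases.*

(a) *Any two answers $g,g'$ at $x,x'$ satisfy $\operatorname{dist}(g-g',V)\le L\|x-x'\|^\nu$. Here $p=1$ and $\omega(t)=Lt^\nu$.*

(b) *$F=F_0+A^*F_1A$ and $\varphi=\psi\circ A$, where $A:H\to\mathbb R^d$ is bounded and linear and $F_0$ is $\nu$-Hölder on $C$ with constant $L$. No continuity of $F_1$ or smoothness of $\psi$ is required. Here $p=1$ and $\omega(t)=Lt^\nu$.*

(c) *The set of possible pairs $(x,g)$ is a union of $p$ sets, on each of which $\|g-g'\|\le L\|x-x'\|^\nu$. Here $d=0$ and $\omega(t)=L(2t)^\nu$.*

(d) *Every answer at $x$ has the form $\sum_{a=1}^p\theta_aG_a(x)$ with $\theta$ in a set $\Theta\subset\mathbb R^p$, and for each fixed $\theta\in\Theta$ the map $\sum_a\theta_aG_a$ is $\nu$-Hölder on $C$ with constant $L$. Here $d=0$ and $\omega(t)=Lt^\nu$.*

*Proof.* In (a), let $W$ be spanned by one answer at $x$.

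In (b), $\varphi$ is constant along $\ker A$. So $\xi\in\partial_\varepsilon\varphi(x)$ satisfies $\langle\xi,v\rangle\le\varepsilon$ for all $v\in\ker A$, which forces $\xi\in V:=\operatorname{ran}A^*$. Now (a) applies.

In (c), choose one pair with $x'$ in the ball from each set that has such a pair, and let $W$ be spanned by the chosen answers.

In (d), take $W=\operatorname{span}\{G_1(x),\dots,G_p(x)\}$. ∎

Case (b) includes every maximum $\varphi$ of $d$ affine functions. Case (d) includes multivalued operators with $F(x)\subset\operatorname{conv}\{G_a(x)\}$ and Hölder maps $G_a$, when $\varphi=0$.

Case (d) also covers max-type functions of the kind that motivate [1]. Let $\varphi(x)=\sup_z\langle\theta(z),c(x)\rangle$, where $c:H\to\mathbb R^{p-1}$ has a Hölder derivative, $\theta(z)$ is bounded, and each function under the supremum is convex. Let $F$ be Hölder with the same exponent, and let the oracle use the gradient at an $\varepsilon$-maximizer $z$. Then (d) holds, even though $\varphi$ may have infinitely many pieces.

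We can now prove the main result.

**Theorem 3.1.** *Under Assumptions A and B, the algorithm makes at most $15n+1$ oracle calls, and*

$$
\operatorname{Gap}(\bar x)-\varepsilon\ \le\ \operatorname{res}\ \le\ \frac R{\sqrt n}\Big(\sqrt2\,\omega\big(12R\sqrt{p/n}\big)+Me^{-n/(4(d+p))}\Big). \tag{3.1}
$$

*Suppose that $\omega(t)=Lt^\nu$ and that the algorithm is run for $n=1,2,4,\dots$ until $\operatorname{res}\le\delta$. Then the output has gap at most $\delta+\varepsilon$, and the total number of calls is*

$$
O\Big(p^{\frac\nu{1+\nu}}\Big(\frac{LR^{1+\nu}}\delta\Big)^{\frac2{1+\nu}}+(d+p)\ln\Big(2+\frac{MR}\delta\Big)\Big), \tag{3.2}
$$

*with an absolute constant.*

*Proof.* For each of the balls of radius $t_j$ in Lemma 3.2, take the subspace $W$ given by Assumption B. Let $U_j$ be their sum. Then $\dim U_j\le p2^j$, and every $g^i$ is within $w_j=\omega(t_j)$ of $V+U_j$.

Since $\omega(t)/t$ is nonincreasing, $w_j\le\sqrt2\,w_{j+1}$. Lemma 3.1 applies with $\alpha=1/2$. It gives $2^q>n/(24p)$, so $t_q\le12R\sqrt{p/n}$. With (2.1), this proves (3.1).

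For $\omega(t)=Lt^\nu$, the bound (3.1) is at most $\delta$ as soon as

$$
n\ge p^{\frac\nu{1+\nu}}\big(34LR^{1+\nu}/\delta\big)^{\frac2{1+\nu}}\quad\text{and}\quad n\ge4(d+p)\ln(2+2MR/\delta).
$$

The costs of the successive runs form a geometric series, which gives (3.2). ∎

Under strong monotonicity, the dependence on the accuracy becomes polylogarithmic even when $F$ is multivalued.

**Corollary 3.1.** *Let Assumptions A and B hold with $\varepsilon=0$ and $\omega(t)=Lt$. Let $F$ be strongly monotone with modulus $\mu$, let $x^*$ solve (P), and let $0<\delta<R$. Then $\lceil\log_2(R/\delta)\rceil$ runs with*

$$
n=\Big\lceil136\sqrt p\,L/\mu+4(d+p)\ln\big(2+8M/(\mu\delta)\big)\Big\rceil
$$

*produce a point within $\delta$ of $x^*$.*

*Proof.* Strong monotonicity and (P) give $\langle g^i,x^i-x^*\rangle\ge\mu\|x^i-x^*\|^2$. Hence $\mu\|\bar x-x^*\|^2\le\operatorname{res}$ whenever the feasible set of the run contains $x^*$.

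For a run of radius $R'\ge\delta$, each of the two terms in (3.1) is at most $\mu R'^2/8$. So $\|\bar x-x^*\|\le R'/2$. Restart from $\bar x$ on the intersection of $C$ with the ball of radius $R'/2$ around $\bar x$. Assumption B passes to this subset. ∎

The same algorithm also profits from a gradual decay in the importance of directions.

**Theorem 3.2.** *Let Assumption A hold and let $s\ge0$. Suppose that for each $m\ge0$ there is a subspace $V_m$ of dimension at most $m$ such that*

$$
\operatorname{dist}(g-g',V_m)\le L(m+1)^{-s}\|x-x'\| \tag{3.3}
$$

*for all answers $g,g'$ at points $x,x'\in C$. Then, with a constant $c_s$ depending only on $s$,*

$$
\operatorname{Gap}(\bar x)\le\varepsilon+c_sLR^2n^{-1-s}+MRe^{-n/8}.
$$

*Proof.* Let $U_j$ be spanned by $V_{2^j-1}$ and by the answers at the centres in Lemma 3.2. Then $\dim U_j\le2\cdot2^j$, and every $g^i$ is within

$$
w_j=L2^{-sj}t_j=\sqrt6\,LR\,2^{-(s+1/2)j}
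$$

of $U_j$. Apply Lemma 3.1 with $d=0$, $p=2$ and $\alpha=s+1/2$. It gives $2^q>n/(48(s+1))$, and the claim follows from (2.1). ∎

For example, let $\varphi=0$ and $F=Z^*F_1Z$, where $F_1$ is monotone and Lipschitz and $Z$ is compact with singular values $O(m^{-s})$. Then (3.3) holds for a suitable $L$.

For the lower bounds we use the following version of a standard construction [24, 25].

**Proposition 3.2.** *Let $\dim H=\infty$, let $C$ be the ball of radius $R$ around $0$, and let $\varphi=0$. For every deterministic method with $N$ calls and output $z\in C$, there is an affine monotone $F$ whose linear part has norm at most $L$ and rank at most $N+3$, such that $\|F\|\le2LR$ on $C$ and*

$$
\operatorname{Gap}(z)\ge\frac{LR^2}{4(N+3)}.
$$

*Proof.* Let $m\in\{N+2,N+3\}$ be even, and put $\kappa=\sqrt{m/2}$ and $\beta=LR/(4\kappa)$. For orthonormal $e_1,\dots,e_m$, with $e_0=e_{m+1}=0$, define

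$$
F(x)=Ax+\beta e_1,\qquad Ax=\frac L2\sum_{j=1}^m\langle x,e_j\rangle(e_{j+1}-e_{j-1}).
$$

The operator $A$ is skew, and the stated bounds on norm and rank hold.

Let $z_1,\dots,z_N$ be the queries and $z_{N+1}=z$. Fix $e_1$ at the start. Once $z_t$ is known, choose $e_{t+1}$ orthogonal to $z_1,\dots,z_t$. If $m=N+3$, choose $e_m$ orthogonal to all the $z_t$. Then $F(z_t)$ involves only $e_1,\dots,e_{t+1}$, so the answers are consistent, and $z\perp e_m$.

Let $v$ be the sum of the $e_j$ with odd index and $v'$ the sum of those with even index. Both have norm $\kappa$, and $Av=\frac L2e_m$, $Av'=-\frac L2e_1$. Therefore $\langle F(z),v\rangle=\beta$ and $\langle F(z),v'\rangle=\frac L2\langle z,e_1\rangle$. It follows that $\|F(z)\|\ge\beta/\kappa$ and $|\langle z,e_1\rangle|\le2\kappa\|F(z)\|/L$. Finally,

$$
\operatorname{Gap}(z)=R\|F(z)\|+\beta\langle z,e_1\rangle\ge\frac R2\|F(z)\|\ge\frac{LR^2}{4m}.\qquad∎
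$$

With $L$ replaced by $L(N+3)^{-s}$, this operator satisfies (3.3). So the exponent $1+s$ in Theorem 3.2 cannot be improved by any deterministic method.

For the second term of (3.2) we quote a result of Nemirovsky and Yudin [23]. Minimizing a convex function that is $1$-Lipschitz in the maximum norm over $[-1,1]^d$, to accuracy $\delta\le1/4$, requires $\Omega(d\ln(1/\delta))$ calls. After scaling, this gives $\Omega(d\ln(MR/\delta))$ calls in case (b) of Proposition 3.1 when $\delta\le MR/(4d)$.

The larger of two lower bounds is at least half their sum. Hence, for $p=\nu=1$, $d\ge1$, $M\ge2LR$ and small $\delta$, the bound (3.2) is optimal up to an absolute constant among deterministic methods in infinite dimension. We do not know whether the factor $p^{\nu/(1+\nu)}$ is necessary.

## 4. The case $F=0$

Now let $F=0$ and let $\varphi$ be finite on $H$. We assume smoothness only along an unknown subspace. There are a subspace $V$ of dimension at most $d$, a constant $L>0$ and $\nu\in[0,1]$ such that

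$$
\varphi(u+v)+\varphi(u-v)-2\varphi(u)\le L\|v\|^{1+\nu},\qquad\forall u\in C,\ v\in V^\perp. \tag{4.1}
$$

This holds, for example, for a smooth convex function plus any finite convex function of $d$ linear forms.

Fix an integer $b\ge2$ and put $\eta=2\varepsilon+4MR2^{-b}$. The algorithm does not need to know $\eta$.

**Lemma 4.1.** *Given $u,x\in C$, at most $b+2$ oracle calls produce a point $u'$ on the segment $[u,x]$ and a vector $g$ with*

$$
g\in\partial_\eta\varphi(u'),\quad\|g\|\le M,\quad\langle g,x-u'\rangle\ge0,\quad\langle g,u-u'\rangle\ge0. \tag{4.2}
$$

*Proof.* Call $\langle\xi,x-u\rangle$ the slope of an answer $\xi$. If the slope at $u$ is nonnegative, return $u$ and its answer. Otherwise, if the slope at $x$ is nonpositive, return $x$ and its answer.

In the remaining case, $b$ bisection steps give points $y^-,y^+$ with $\|y^+-y^-\|\le2R2^{-b}$, whose answers $\xi^-,\xi^+$ have negative and nonnegative slope respectively. For all $z\in H$,

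$$
\begin{aligned}
\varphi(z)&\ge\varphi(y^-)+\langle\xi^-,y^+-y^-\rangle+\langle\xi^+,z-y^+\rangle-2\varepsilon\\
&\ge\varphi(y^-)+\langle\xi^+,z-y^-\rangle-\eta .
\end{aligned}
$$

So both answers belong to $\partial_\eta\varphi(y^-)$. Return $y^-$ and the convex combination of $\xi^-$ and $\xi^+$ with slope zero. ∎

**Bundle Algorithm with Line Search:**

Set $u=x^0$ and perform the following two steps $\lceil\log_2b\rceil$ times. Then return $u$.

**Step 1:** Put $u^{-1}=u$ and run the algorithm of Section 2 from $x^0$. In place of the oracle call at $x^k$, apply Lemma 4.1 to $(u^{k-1},x^k)$ and call the result $(u^k,g^k)$.

**Step 2:** Set $u=\sum_{i=0}^K\lambda_iu^i$, where $\lambda$ is the final weight vector of that run.

**Theorem 4.1.** *Suppose that Assumption A and (4.1) hold, with $F=0$ and $\varphi$ finite on $H$. The algorithm with line search makes at most $(15n+1)(b+2)\lceil\log_2b\rceil$ calls. With an absolute constant $c$, its output satisfies*

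$$
\varphi(u)-\min_C\varphi\le c\Big(\frac{LR^{1+\nu}}{n^{(1+3\nu)/2}}+MRe^{-n/(4(d+1))}+n\big(\varepsilon+MR2^{-b}\big)\Big).
$$

*Proof.* The count follows from Theorem 2.1 and Lemma 4.1. Consider one run, and let $\Delta$ and $\Delta'$ be the values of $\varphi(u)-\min_C\varphi$ before and after it. By (4.2),

$$
\varphi(u^i)-\varphi(y)\le\langle g^i,u^i-y\rangle+\eta\le\langle g^i,x^i-y\rangle+\eta\qquad(y\in C).
$$

Hence $\Delta'\le\operatorname{res}+\eta$. Let $P$ be the orthogonal projection onto $V^\perp$, and put $\theta=\nu/(1+\nu)\le1/2$.

1\. *The sequence $Pg^k$ has small length.* Put $\beta_k=\varphi(u^{k-1})-\varphi(u^k)+2\eta$. The first and last relations in (4.2) give $\beta_k\ge\eta>0$ and $g^k\in\partial_{\beta_k}\varphi(u^{k-1})$. For $k\ge1$ we also have $g^{k-1}\in\partial_{\beta_k}\varphi(u^{k-1})$.

Apply these two subgradient inequalities at $u^{k-1}+v$ and $u^{k-1}-v$, and use (4.1). We obtain

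$$
\langle g^k-g^{k-1},v\rangle\le2\beta_k+L\|v\|^{1+\nu},\qquad\forall v\in V^\perp.
$$

Taking $\|v\|=(\beta_k/L)^{1/(1+\nu)}$ gives $\|P(g^k-g^{k-1})\|\le3L^{1-\theta}\beta_k^\theta$.

The $\beta_k$ telescope, so $\sum_{k=0}^K\beta_k\le\Delta+32n\eta$. By Hölder's inequality,

$$
\ell:=\sum_{k=1}^K\|P(g^k-g^{k-1})\|\le3(15nL)^{1-\theta}(\Delta+32n\eta)^\theta.
$$

2\. *Progress in one run.* Apply the marking procedure of Lemma 3.2 to the sequence $Pg^k$, with radius $w_j=\ell2^{-j}$. At most $2^j$ points are marked. Let $U_j$ be their span. Lemma 3.1 with $p=\alpha=1$ gives $2^q>n/36$, so

$$
\operatorname{res}\le36\sqrt2\,R\,\ell\,n^{-3/2}+MRe^{-n/(4(d+1))}.
$$

Put $\delta_1=15\cdot153^2\,LR^{1+\nu}n^{-(1+3\nu)/2}$. Since $108\sqrt2\le153\le153^{2(1-\theta)}$, the first term is at most $\delta_1^{1-\theta}(\Delta+32n\eta)^\theta$. With

$$
\delta=\delta_1+MRe^{-n/(4(d+1))}+33n\eta
$$

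we conclude that

$$
\Delta'/\delta\le(\Delta/\delta+1)^\theta+1\le\sqrt{\Delta/\delta+1}+1 .
$$

3\. *Repetition.* Put $t=\max\{\Delta/(4\delta),1\}$, and define $t'$ from $\Delta'$ in the same way. For $t\ge1$ we have $\sqrt{4t+1}+1\le4\sqrt t$, so $t'\le\sqrt t$.

Initially $\Delta\le MR+\varepsilon$, and $\delta\ge33\eta$ gives $t\le2^b$. After $\lceil\log_2b\rceil$ runs we have $t\le2$, that is, $\Delta\le8\delta$. ∎

For $\varepsilon=0$ and suitable $n$ and $b$, accuracy $\delta$ therefore costs

$$
d+\big(LR^{1+\nu}/\delta\big)^{2/(1+3\nu)}
$$

calls, up to logarithmic factors and with $d\ge1$. The second term is the rate of the universal accelerated methods [26, 27], which require smoothness in all directions. The first is the cutting-plane cost of the remaining $d$ directions. Nesting one method inside the other, as in [13], multiplies the two costs and requires the subspace to be known.

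The term $n\varepsilon$ is the error accumulation familiar from accelerated methods [28]. No such accumulation occurs in Theorems 3.1 and 3.2.
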